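# A Short Stability Proof for Learning Kernels with $L_2$ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression can be run with a kernel that is itself learned, as a non-negative combination of $p$ base kernels whose weights lie in a Euclidean ball. Cortes, Mohri and Rostamizadeh (2009) gave a stability bound of order $1/m+\sqrt p/m$ for this algorithm on samples of size $m$, assuming orthogonal base kernels, and derived a generalization bound from it. We give a short proof of their theorem based on one algebraic identity and the Cauchy-Schwarz inequality. The proof applies to arbitrary base kernels and removes the term in $\sqrt p$. The stability coefficient it yields is at most three times the usual one for a fixed kernel, and its constant is optimal. We also correct the scaling of the constants in the original statement.

## 1 Introduction

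A kernel method can only be as good as its kernel, which has led to algorithms that select the kernel from the training data (Lanckriet et al., 2004). Their analysis must account for the fact that the same sample determines both the kernel and the predictor.

Cortes et al. (2009) studied one such algorithm, LKRR, which combines kernel ridge regression (KRR) with an $L_2$ constraint on the weights of $p$ base kernels. Their main result, Theorem 3, is a bound of the form $R(h)\le\widehat R(h)+O(1/\sqrt m+\sqrt{p/m})$ for orthogonal base kernels, where $R$ and $\widehat R$ are the true and empirical errors. It is expressed through the uniform stability of LKRR (Bousquet & Elisseeff, 2002). Their proof separates the effect of changing the sample from that of changing the kernel, expands both by perturbing matrix inverses, and solves a linear system for the variation of the dual vector.

Later work offers other approaches. Cortes et al. (2010) bounded the Rademacher complexity of $L_2$-constrained kernel combinations without orthogonality. That route uses symmetrization, a contraction inequality and moment estimates, and it does not provide a stability coefficient. Cortes et al. (2012) analyzed the stability of two-stage algorithms, with a bound in which the variation of the weights must be estimated separately. Closer to our result, an $L_2$ constraint centered at the origin is equivalent to regularization by a block norm of exponent $4/3$ (see Kloft et al., 2010). Squared norms of this type are strongly convex, by a smoothness theorem for their duals and Fenchel duality (Kakade et al., 2012), and strongly convex regularization implies stability (Shalev-Shwartz et al., 2010; Vary et al., 2024). This chain of results already points to a stability bound with no explicit dependence on $p$, though we know of no place where it is carried out for LKRR.

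Our proof uses none of these results and involves only Gram matrices. We study a single number, the inner product of the change in the dual vector with the change in the predictions. It is at least a multiple of the *square* of the largest change in a prediction, and at most $O(1/m)$ times that change. Comparing the two estimates proves stability.

The ingredients have precedents. Combining the optimality conditions of two nearby problems is the standard monotonicity argument of convex analysis. Zhang (2003) used dual variables to control stability for a fixed kernel. The use of the curvature of a constraint set goes back at least to Levitin and Polyak (1966), and appears in online learning in Huang et al. (2017). Our contribution is the direct argument that joins these ideas for LKRR.

Section 2 defines the algorithm and Section 3 derives its optimality conditions. Section 4 proves the stability and generalization bounds, with McDiarmid's inequality as the only cited tool. Section 5 compares our constants with those of Cortes et al. (2009). Their statement follows exactly as printed when the base kernels and the residuals are bounded by one. At other scales its constants require correction, as the examples in the appendix show.

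## 2 Optimization Problem

Let $K_1,\ldots,K_p$ be positive definite symmetric kernels on a set $X$. Fix $\Lambda\ge0$ and a vector $\boldsymbol\mu_0\in\mathbb R^p$, normalized as in Cortes et al. (2009) so that its smallest component is one. The admissible kernels are $K_{\boldsymbol\mu}=\sum_k\mu_kK_k$, with $\boldsymbol\mu$ in
$$\mathcal M=\{\boldsymbol\mu\ge0:\ \|\boldsymbol\mu-\boldsymbol\mu_0\|\le\Lambda\}.$$
For a sample $S=((x_1,y_1),\ldots,(x_m,y_m))$, write $\mathbf y$ for the vector of labels and $\mathbf K_k$, $\mathbf K_{\boldsymbol\mu}$ for the Gram matrices. With $\lambda=\lambda_0m>0$, LKRR solves
$$\min_{\boldsymbol\mu\in\mathcal M}\ \max_{\boldsymbol\alpha}\ -\lambda\boldsymbol\alpha^\top\boldsymbol\alpha-\boldsymbol\alpha^\top\mathbf K_{\boldsymbol\mu}\boldsymbol\alpha+2\boldsymbol\alpha^\top\mathbf y \tag{1}$$
and returns $h=\sum_i\alpha_iK_{\boldsymbol\mu}(x_i,\cdot)$. Any minimizer $\boldsymbol\mu$ may be used.

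We keep the boundedness assumptions of Cortes et al. (2009). For every hypothesis $h$ returned by the algorithm, every labeled point $(x,y)$ that can occur, and every $\boldsymbol\mu\in\mathcal M$,
$$|h(x)-y|\le M,\qquad K_{\boldsymbol\mu}(x,x)\le\kappa,\qquad \Big(\sum_{k=1}^pK_k(x,x)^2\Big)^{1/2}\le\kappa_0. \tag{2}$$
We take $\kappa_0$ to be the least such constant. Then $\Lambda\kappa_0\le\kappa$, as one sees by choosing $\boldsymbol\mu-\boldsymbol\mu_0$ of length $\Lambda$ in the direction $(K_k(x,x))_k$.

## 3 Form of the Solution

We need one optimality condition for each variable in (1). The proof rederives the expression for $\boldsymbol\mu$ found by Cortes et al. (2009).

**Theorem 1.** *Let $(\boldsymbol\mu,\boldsymbol\alpha)$ solve (1), and define $\mathbf v\in\mathbb R^p$ by $v_k=\boldsymbol\alpha^\top\mathbf K_k\boldsymbol\alpha$. Then*
$$\lambda\alpha_i=y_i-h(x_i)\qquad\text{for } i=1,\ldots,m, \tag{3}$$
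$$\|\mathbf v\|\,\|\boldsymbol\mu-\boldsymbol\nu\|^2\le2\Lambda\,\mathbf v^\top(\boldsymbol\mu-\boldsymbol\nu)\qquad\text{for all }\boldsymbol\nu\in\mathcal M. \tag{4}$$

*Proof.* The inner maximum is attained where $(\mathbf K_{\boldsymbol\mu}+\lambda\mathbf I)\boldsymbol\alpha=\mathbf y$, which is (3). Its value $\mathbf y^\top(\mathbf K_{\boldsymbol\mu}+\lambda\mathbf I)^{-1}\mathbf y$ has gradient $-\mathbf v$ with respect to $\boldsymbol\mu$. Since $\mathcal M$ is convex, the minimizer $\boldsymbol\mu$ therefore maximizes $\boldsymbol\nu\mapsto\mathbf v^\top\boldsymbol\nu$ over $\mathcal M$.

If $\mathbf v=0$, then (4) is trivial. Otherwise, the unique maximizer of this linear function over the whole ball is $\boldsymbol\mu_0+\Lambda\mathbf v/\|\mathbf v\|$. This point lies in $\mathcal M$ because $\mathbf v\ge0$, so it equals $\boldsymbol\mu$. Now (4) follows from
$$\Lambda^2\ge\|\boldsymbol\nu-\boldsymbol\mu_0\|^2=\|\boldsymbol\nu-\boldsymbol\mu\|^2+\frac{2\Lambda}{\|\mathbf v\|}\mathbf v^\top(\boldsymbol\nu-\boldsymbol\mu)+\Lambda^2.\qquad\square$$

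## 4 Stability Analysis

An algorithm is *uniformly $\beta$-stable* if replacing one training point changes the loss $(h(x)-y)^2$ by at most $\beta$ at every labeled point $(x,y)$.

By symmetry, it suffices to consider the sample $S'$ obtained from $S$ by replacing $(x_m,y_m)$ with $(x_{m+1},y_{m+1})$. Let $x_{m+2}$ be an arbitrary test point. Primes refer to $S'$, and for any quantity $a$ we write
$$\Delta a=a'-a,\qquad \bar a=\tfrac12(a+a').$$

From now on, Gram matrices are taken over the full list $x_1,\ldots,x_{m+2}$, and $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ are padded with zeros at the indices outside their own samples. This leaves $\mathbf v$ and $\mathbf v'$ unchanged. The vectors of predictions are $\mathbf h=\mathbf K_{\boldsymbol\mu}\boldsymbol\alpha$ and $\mathbf h'=\mathbf K_{\boldsymbol\mu'}\boldsymbol\alpha'$, so the product rule for differences gives
$$\Delta\mathbf h=\mathbf K_{\bar{\boldsymbol\mu}}\,\Delta\boldsymbol\alpha+\sum_{k=1}^p\Delta\mu_k\,\mathbf K_k\bar{\boldsymbol\alpha}. \tag{5}$$
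Since $\Delta\boldsymbol\alpha^\top\mathbf K_k\bar{\boldsymbol\alpha}=\frac12\Delta v_k$, multiplying by $\Delta\boldsymbol\alpha^\top$ yields the identity
$$\Delta\boldsymbol\alpha^\top\Delta\mathbf h=\underbrace{\Delta\boldsymbol\alpha^\top\mathbf K_{\bar{\boldsymbol\mu}}\,\Delta\boldsymbol\alpha}_{A}+\underbrace{\tfrac12\,\Delta\boldsymbol\mu^\top\Delta\mathbf v}_{B}. \tag{6}$$
We bound this quantity from both sides in terms of $\|\Delta\mathbf h\|_\infty=\max_i|\Delta h(x_i)|$.

### 4.1 Lower bound on $\Delta\boldsymbol\alpha^\top\Delta\mathbf h$

Each term of (6) controls the corresponding term of (5). Clearly $A\ge0$. Apply (4) to $S$ with $\boldsymbol\nu=\boldsymbol\mu'$ and to $S'$ with $\boldsymbol\nu=\boldsymbol\mu$, and average. Since $\|\bar{\mathbf v}\|\le\frac12(\|\mathbf v\|+\|\mathbf v'\|)$, we obtain
$$\|\bar{\mathbf v}\|\,\|\Delta\boldsymbol\mu\|^2\le2\Lambda B. \tag{7}$$
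In particular $B\ge0$ (when $\Lambda=0$, this holds because $\Delta\boldsymbol\mu=0$).

For a positive semidefinite matrix $\mathbf G$, the Cauchy-Schwarz inequality gives $(\mathbf G\mathbf u)_i^2\le G_{ii}\,\mathbf u^\top\mathbf G\mathbf u$. Also, $\bar{\boldsymbol\alpha}^\top\mathbf K_k\bar{\boldsymbol\alpha}\le\bar v_k$ by convexity. Hence, by (2) and (7), for every index $i$,
$$(\mathbf K_{\bar{\boldsymbol\mu}}\,\Delta\boldsymbol\alpha)_i^2\le\kappa A,$$
$$\Big(\sum_k\Delta\mu_k(\mathbf K_k\bar{\boldsymbol\alpha})_i\Big)^2\le\|\Delta\boldsymbol\mu\|^2\sum_kK_k(x_i,x_i)\,\bar v_k\le\kappa_0\|\bar{\mathbf v}\|\,\|\Delta\boldsymbol\mu\|^2\le2\Lambda\kappa_0B.$$
Substituting in (5) and applying Cauchy-Schwarz once more,
$$\|\Delta\mathbf h\|_\infty^2\le\big(\sqrt{\kappa A}+\sqrt{2\Lambda\kappa_0B}\big)^2\le(\kappa+2\Lambda\kappa_0)\,\Delta\boldsymbol\alpha^\top\Delta\mathbf h. \tag{8}$$

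### 4.2 Upper bound on $\Delta\boldsymbol\alpha^\top\Delta\mathbf h$

At an index $i<m$, common to both samples, (3) gives $\lambda\Delta\alpha_i=-\Delta h(x_i)$. These indices therefore contribute non-positive terms to the inner product. The remaining coordinates of $\Delta\boldsymbol\alpha$ are $-\alpha_m$, $\alpha'_{m+1}$ and $0$. By (2) and (3), the first two are at most $M/\lambda$ in absolute value. Thus
$$\Delta\boldsymbol\alpha^\top\Delta\mathbf h\le\frac{2M}{\lambda}\,\|\Delta\mathbf h\|_\infty. \tag{9}$$

**Proposition 1.** *Under (2), for arbitrary base kernels and every $x\in X$,*
$$|\Delta h(x)|\le\frac{2M(\kappa+2\Lambda\kappa_0)}{\lambda_0m}.$$
*Consequently, LKRR is uniformly $\beta$-stable with*
$$\beta=\frac{4M^2(\kappa+2\Lambda\kappa_0)}{\lambda_0m}\le\frac{12\kappa M^2}{\lambda_0m}. \tag{10}$$

*Proof.* Take $x_{m+2}=x$, insert (9) in (8), and divide by $\|\Delta\mathbf h\|_\infty$ if it is non-zero. For the second claim, the change in the loss is $|\Delta h(x)|\,|h'(x)+h(x)-2y|\le2M|\Delta h(x)|$. $\square$

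The generalization bound follows by the argument of Bousquet and Elisseeff (2002), which we include. Let $R(h)=\mathrm E[(h(x)-y)^2]$ and $\widehat R(h)=\frac1m\sum_{i=1}^m(h(x_i)-y_i)^2$.

**Theorem 2.** *Assume (2), and let $h$ be the output of LKRR on an i.i.d. sample of size $m$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(h)\le\widehat R(h)+\beta+(2m\beta+M^2)\sqrt{\frac{\log\frac1\delta}{2m}},$$
*where $\beta=O(1/m)$ is given by (10). The same bound holds with any other uniform stability coefficient of LKRR in place of $\beta$.*

*Proof.* We use McDiarmid's (1989) inequality: if a function $\Psi$ of $m$ independent variables changes by at most $c$ when any one variable is replaced, then $\Psi\le\mathrm E\Psi+c\sqrt{(m/2)\log(1/\delta)}$ with probability at least $1-\delta$.

Let $\Psi(S)=R(h)-\widehat R(h)$. Replacing one point changes $R(h)$ by at most $\beta$. It changes the loss at each common training point by at most $\beta$, and the remaining training loss by at most $M^2$. We may therefore take $c=2\beta+M^2/m$.

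Next, draw $(x,y)$ independently of $S$, and let $h_i$ be the output when $(x,y)$ replaces the $i$th training point. Then $h_i(x)-y$ has the same distribution as $h(x_i)-y_i$, so
$$\mathrm E\Psi=\frac1m\sum_{i=1}^m\mathrm E\big[(h(x)-y)^2-(h_i(x)-y)^2\big]\le\beta.\qquad\square$$

## 5 Comparison of the Bounds

Theorem 3 of Cortes et al. (2009) states, for orthogonal base kernels, that with probability at least $1-\delta$,
$$R(h)\le\widehat R(h)+2\beta_*+(4m\beta_*+M)\sqrt{\frac{\log\frac1\delta}{2m}}. \tag{11}$$
Here $\beta_*=2M(C_0+C_1\sqrt p)/(\lambda_0m)$ is the stability coefficient stated in their Proposition 3, with
$$C_0=2\kappa M+4\Lambda M\kappa^{1/2}(\kappa/\lambda_0+1),\qquad C_1=16\Lambda^2M\kappa^{3/2}/\lambda_0.$$

**Rates.** Since $C_0\ge2\kappa M$, we always have $\beta\le3\beta_*$. Proposition 1 and Theorem 2 thus give the stated rates in all cases, without orthogonality and without the term in $\sqrt p$. In both analyses, $\kappa$ may itself depend on the family of base kernels.

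**Constants at unit scale.** Suppose that $K_k(x,x)\le1$ for all $k$ and $x$. Then $\sum_kK_k(x,x)^2\le K_{\boldsymbol\mu_0}(x,x)\le\kappa$, so $\kappa_0\le\kappa^{1/2}$. It follows that $2M(\kappa+2\Lambda\kappa_0)\le C_0$, and hence $\beta\le\beta_*$, even with $C_1$ set to zero. If also $M\le1$, Theorem 2 implies (11) exactly as printed.

Both conditions amount to a choice of units. Multiplying all base kernels and $\lambda_0$ by a common positive factor leaves $h$ unchanged, and rescaling the labels rescales $h$ by the same factor.

**Constants at other scales.** Our bounds are consistent under these changes of units, whereas the printed constants are not. Appendix A shows that (10) is optimal and that $\beta_*$ can fail to be a stability coefficient when the kernels are scaled up. Appendix B shows that the summand $M$ in (11) must in general be replaced by the bound $M^2$ on the loss. With that replacement, Theorem 2 implies (11) whenever $\beta_*$ is a valid stability coefficient.

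## 6 Conclusion

The stability of LKRR follows from two estimates of the inner product $\Delta\boldsymbol\alpha^\top\Delta\mathbf h$. Learning the kernel adds a non-negative term to this inner product, and the curvature of the $L_2$ ball makes that term large enough to control the change of kernel. The whole cost of learning the kernel is that $\kappa$ becomes $\kappa+2\Lambda\kappa_0\le3\kappa$ in the stability bound for KRR.

## A Optimality of the Stability Coefficient

The examples in the appendices are not used in the proofs above.

Let $X=\{a,b,-b\}\subset\mathbb R^2$ with $a=(1,1)$ and $b=(1,-1)$, and give every point the label $1$. For $k=1,2$, let $K_k(x,x')$ be the product of the $k$th coordinates of $x$ and $x'$. These kernels are orthogonal, since their feature maps are the projections on the two axes. Take $\boldsymbol\mu_0=(1,1)$ and any $\Lambda>0$, so that $\kappa_0=\sqrt2$ and $\kappa=2+\sqrt2\Lambda$. On every sample,
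$$|h(x)|\le\kappa\sqrt m\,\|\boldsymbol\alpha\|\le\kappa\sqrt m\,\|\mathbf y\|/\lambda=\kappa/\lambda_0,$$
so (2) holds with $M=1+\kappa/\lambda_0$.

Let $S=(a,\ldots,a,b)$ and $S'=(a,\ldots,a,-b)$. Fix $m$ and let $\lambda_0\to\infty$. Then $M\to1$, and $\lambda\alpha_i\to1$ by (3). The vector $\mathbf u=\lambda\sum_i\alpha_ix_i$ therefore tends to $(m,m-2)$ for $S$ and to $(m-2,m)$ for $S'$. We have $v_k=u_k^2/\lambda^2$, $\boldsymbol\mu=\boldsymbol\mu_0+\Lambda\mathbf v/\|\mathbf v\|$ and $\lambda h(b)=\mu_1u_1-\mu_2u_2$. Hence $\lambda h(b)\to c_m$ and $\lambda h'(b)\to-c_m$, where
$$c_m=2+\Lambda\,\frac{m^3-(m-2)^3}{\sqrt{m^4+(m-2)^4}}.$$
If $L$ denotes the absolute change in the loss at $(b,1)$, then $\lambda L\to4c_m$, and so $L/\beta\to c_m/(\kappa+2\Lambda\kappa_0)$. As $m\to\infty$, $c_m\to2+3\sqrt2\Lambda=\kappa+2\Lambda\kappa_0$. Thus the coefficient $\beta$ in (10) cannot be multiplied by any constant smaller than one.

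In particular, we can fix $m$ and $\lambda_0$ so that $L>4\kappa M^2/(\lambda_0m)$. Now multiply both base kernels and $\lambda_0$ by $t$. This changes none of $L$, $M$ and $\kappa/\lambda_0$, while $\beta_*$ becomes $4\kappa M^2/(\lambda_0m)+O(t^{-1/2})$. For large $t$ we get $\beta_*<L$.

## B The Bound on the Loss

Let all base kernels vanish, so that $h=0$ and $\beta_*=0$. Take two equally likely points with labels $0$ and $M=2$, and let $m=1$ and $\delta=1/4$. With probability $1/2$, $R(h)-\widehat R(h)=2$. This exceeds the value $2\sqrt{\log2}$ allowed by (11), so (11) fails with the summand $M$.
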